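# ON THE LIPSCHITZ COST OF MINIMUM WIDTH FOR DEEP RELU NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How steep must a network of minimum width be? For $k\ge 2d+2$, ReLU networks of width $k$ are known to approximate every continuous map $[0,1]^d\to\mathbb R^k$. We determine how much smoothness guarantees that this can be done with Lipschitz constants that stay bounded as the error tends to zero. For $d=1$, every $C^{1,\alpha}$ target has such approximants if and only if $\alpha\ge 1/(k-1)$. For $d\ge2$, some $C^\infty$ targets have none. We also show that width $k$ cannot approximate derivatives, even for polynomial targets, so the minimum width in $W^{1,p}$ is exactly $k+1$ for all $1\le p\le\infty$. The lower bounds come from a convexity property that holds at every depth: among finitely many generic inputs, one has its tangent space mapped into a hyperplane supporting all the outputs. The matching construction peels a curve from the outside of its convex hull and rebuilds it with a network in the reverse order.

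## 1 INTRODUCTION

Deep ReLU networks of width $d+k$ approximate every continuous map $[0,1]^d\to\mathbb R^k$ uniformly (Hanin & Sellke, 2017). When there are many outputs, much less is needed. Hwang (2025b) lowered the bound to $k+1$ for $k\ge2d+1$, and Anonymous (2026) reached the optimal value $k$ for $k\ge2d+2$. The latter paper also proves a rigidity theorem: on a full-dimensional convex region of $\mathbb R^k$, a homeomorphism that is a limit of width-$k$ networks is affine. Width $k$ is nevertheless universal, because the image of the cube is thin enough to escape this rigidity.

We ask what this escape costs. The construction of Anonymous (2026, Appendix G) uses affine pieces with slopes of order $1/\varepsilon$ to reach error $\varepsilon$. Are steep networks an artifact of that construction, or are they forced by the missing neuron?

Define the *slope cost* $\Lambda_m(f)\in[0,\infty]$ as the infimum of all $L$ such that $f$ is a uniform limit of ReLU networks that have width at most $m$ and are $L$-Lipschitz on the cube. Only the input–output map is constrained; depth and weights are arbitrary. We find that $\Lambda_k(f)$ can be infinite. Whether smoothness prevents this depends on the input dimension and, for curves, on a critical exponent set by the number of outputs.

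**Contributions.** Let $k\ge2d+2$.

1. For $d=1$ and $0<\alpha\le1$, we prove
$$\boxed{\ \Lambda_k(f)<\infty\ \text{ for all } f\in C^{1,\alpha}([0,1],\mathbb R^k)\iff \alpha\ge\frac1{k-1}\ }$$
(Theorems 4 and 5). At the critical exponent, $\Lambda_k(f)$ is bounded by a constant times the $C^{1,\alpha}$ norm.
2. For $d\ge2$, we construct a $C^\infty$ target with $\Lambda_k(f)=\infty$ (Theorem 4). Every smooth embedding has finite slope cost, but no $C^m$ norm bounds that cost (Proposition 11).
3. We construct a polynomial target that is not a $W^{1,1}$ limit of width-$k$ networks (Theorem 2). The minimum width in every $W^{1,p}$ is $k+1$, and at that width the slope cost equals the Lipschitz constant of the target (Theorem 10).

**Relation to prior results.** *Derivatives and Lipschitz constants.* Hwang (2025a) studies minimum width in $W^{1,\infty}$. His upper bounds include ReLU, but his lower bound requires a $C^1$ activation; see also the account of Chu & Weinkove (2026). We do not claim the upper bound in item 3 as new, and give a short direct proof. The matching lower bound cannot come from an obstruction to embedding, because embeddings are dense in our range. Approximation with Lipschitz control is studied by Hong & Kratsios (2024) and Murari et al. (2026) for networks whose width may grow.

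*Techniques.* The lower bounds develop the analysis of active neurons by Hanin & Sellke (2017), Park et al. (2021), and Anonymous (2026). The constructions use the good directions and graph updates of Anonymous (2026), together with a relative version of the max–min construction of Hanin & Sellke. Replacing a segment by a fine zigzag is the basic step of convex integration (Gromov, 1986).

Table 1: Minimum width of ReLU networks for $k\ge2d+2$.

| Convergence | Targets | Width | Source |
|---|---|---|---|
| uniform | continuous | $k$ | Anonymous (2026) |
| uniform, bounded slopes | $d=1$, $C^{1,\alpha}$, $\alpha\ge\frac1{k-1}$ | $k$ | Theorem 5 |
| uniform, bounded slopes | $d=1$, $C^{1,\alpha}$, $\alpha<\frac1{k-1}$ | $k+1$ | Theorems 4, 10 |
| uniform, bounded slopes | $d\ge2$, $C^\infty$ or Lipschitz | $k+1$ | Theorems 4, 10 |
| $W^{1,p}$, $1\le p\le\infty$ | $C^1$ | $k+1$ | Theorems 2, 10 |

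## 2 PRELIMINARIES

A *network* alternates affine maps and coordinatewise ReLUs, beginning and ending with an affine map. Its *width* is the size of its largest hidden layer. An input is *regular* if every hidden state is affine near it. Almost every input is regular. Networks of width below $k$ take values in a hyperplane of $\mathbb R^k$, so every entry of Table 1 is at least $k$.

Norms of vectors are Euclidean, $\|\cdot\|_\infty$ is the supremum norm, and $[\,\cdot\,]_\alpha$ is the Hölder seminorm. *Polygonal* means continuous and piecewise affine with finitely many pieces. A *smooth embedding* is an injective $C^\infty$ map of the cube with injective derivative. By Whitney's theorem, smooth embeddings are dense in the $C^1$ and $C^\infty$ topologies when $k\ge2d+1$ (Hirsch, 1976, Chapter 2). The definition gives $\Lambda_m(f)\ge\operatorname{Lip}f$, and a diagonal argument shows that $\Lambda_m$ is lower semicontinuous under uniform convergence.

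Let $\ell$ be an affine function on $\mathbb R^k$ and let $\nabla\ell\cdot v=1$. The *clip* onto $H=\{\ell\le0\}$ in direction $v$ is
$$P(y)=y-\operatorname{ReLU}(\ell(y))\,v .$$
It fixes $H$ and moves all other points along $v$ into $\partial H$. On a bounded set it is one layer of width $k$: one neuron computes $\operatorname{ReLU}(-\ell)$, and the others carry $k-1$ independent linear functions vanishing on $v$, shifted to be positive.

## 3 WIDTH $k$ FORCES LARGE SLOPES

This section proves the lower bounds, which need only $d<k$. All of them follow from one lemma.

**Lemma 1** (A supporting tangent)**.** *Let $d<k$, let $N:\mathbb R^d\to\mathbb R^k$ be a network of width at most $k$, and let $X$ be a nonempty finite set of regular inputs. There are $x\in X$ and a unit vector $n$ such that*
$$n^\top DN(x)=0,\qquad n\cdot N(x')\le n\cdot N(x)\quad\text{for all }x'\in X.\tag{1}$$

*Proof.* Pad all hidden layers to size $k$. We follow property (1) through the layers. It holds for every map into a hyperplane, hence for the first affine map and after any singular affine map. Invertible affine maps preserve it.

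Suppose it holds for a vector of preactivations $F$. If all coordinates of $F$ are positive on $X$, then $\operatorname{ReLU}\circ F=F$ near $X$. Otherwise $F_i(x)\le0$ for some $i$ and some $x\in X$. The nonnegative function $\operatorname{ReLU}(F_i)$ then has a minimum at $x$, so its derivative vanishes there. Thus (1) holds for $\operatorname{ReLU}\circ F$ with $n=-e_i$. □

**Theorem 2** (Derivatives cannot be approximated)**.** *For $d<k$, some polynomial map $[0,1]^d\to\mathbb R^k$ is not a $W^{1,1}$ limit of networks of width at most $k$.*

*Proof.* Take a simplex with vertices $y_0,\dots,y_k$ and with $0$ in its interior. Choose distinct $t_0,\dots,t_k\in(0,1)$ and a polynomial curve $\gamma$ with $\gamma(t_i)=\gamma'(t_i)=y_i$. Put $f(x)=\gamma(x_1)$.

If $N_\nu\to f$ in $W^{1,1}$, then values and derivatives converge almost everywhere along a subsequence. Apply Lemma 1 at $k+1$ points of convergence that are regular for all $N_\nu$ and whose first coordinates are close to $t_0,\dots,t_k$. Let $\nu\to\infty$, and then let these coordinates tend to the $t_i$. Compactness gives an index $i$ and a unit vector $n$ with $n\cdot y_i=0$ and $n\cdot y_l\le n\cdot y_i$ for all $l$. This is impossible, since $0$ is interior to the simplex. □

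Uniform approximants may zigzag to satisfy Lemma 1. The next lemma shows that the zigzags must be steep when the convex hull is nearly round.

**Lemma 3** (Nets force slope)**.** *Let $d<k$, $f\in C^1([0,1]^d,\mathbb R^k)$, and $\rho,s>0$. Let $Z$ be a finite $\theta$-net of the unit sphere $S^{k-1}$. Suppose that for each $z\in Z$ there are an interior point $x_z$ and a unit vector $\xi_z$ with*
$$f(x_z)=\rho z,\qquad z\cdot Df(x_z)\xi_z\ge s .$$
*Then $\Lambda_k(f)\ge s/\theta$.*

*Proof.* Let $L$-Lipschitz networks $N_\nu$ of width at most $k$ converge uniformly to $f$. Their derivatives converge as distributions. Testing against nonnegative bumps near $x_z$ and passing to a subsequence, we find regular points $x_z^\nu\to x_z$ such that
$$DN_\nu(x_z^\nu)\xi_z\to u_z,\qquad |u_z|\le L,\qquad z\cdot u_z\ge s .$$
In the limit, Lemma 1 gives $z\in Z$ and a unit vector $n$ with $n\cdot u_z=0$ and $n\cdot z=\max_{z'\in Z}n\cdot z'$. So $z$ is a point of $Z$ nearest to $n$, and $s\le(z-n)\cdot u_z\le\theta L$. □

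**Theorem 4** (Infinite slope cost)**.** *Let $d<k$.*

1. *If $d=1$, there is a curve $f$ with $\Lambda_k(f)=\infty$ that belongs to $C^{1,\alpha}$ for every $\alpha<1/(k-1)$.*
2. *If $d\ge2$, there is a $C^\infty$ map $f$ with $\Lambda_k(f)=\infty$.*

*Proof.* For $j\ge1$, let $Z_j$ be a $2^{-j}$-net of $S^{k-1}$ with $O(2^{j(k-1)})$ points. For a small constant $c_0>0$, put $\tau_j=c_0j^{-2}2^{-j(k-1)}$. Then $(0,1)$ contains pairwise disjoint intervals $[a_{j,z},a_{j,z}+\tau_j]$, one for each $j$ and $z\in Z_j$. Fix $\beta\in C_c^\infty((0,1))$ with $\beta(\frac12)=\beta'(\frac12)=1$. Given positive numbers $s_j\to0$, define
$$\gamma(t)=\sum_j\sum_{z\in Z_j}s_j\tau_j\,\beta\Big(\frac{t-a_{j,z}}{\tau_j}\Big)\,z .$$
At the midpoint of the interval indexed by $(j,z)$, we have $\gamma=s_j\tau_jz$ and $\gamma'=s_jz$.

(1) Take $s_j=j2^{-j}$ and $f=\gamma$. The supports are disjoint, so $[\gamma']_\alpha$ is at most a constant times $\sup_js_j\tau_j^{-\alpha}$. This is finite whenever $\alpha(k-1)<1$. Lemma 3 gives $\Lambda_k(f)\ge j$ for every $j$.

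(2) Take $s_j=2^{-j^2}$. Then $s_j\tau_j^{-m}\to0$ for every $m$, so $\gamma$ is smooth. Choose distinct $t_1,\dots,t_k\in(0,1)$ and a polynomial curve $\zeta$ with $\zeta(t_l)=0$ and $\zeta'(t_l)=e_l$. Put
$$f(x)=\gamma(x_1)+\zeta(x_2).$$
For $z\in Z_j$, choose $l$ with $|z_l|\ge k^{-1/2}$. Let $x_1$ be the midpoint above and let $x_2=t_l$. There $f=s_j\tau_jz$ and $|z\cdot\partial_2f|\ge k^{-1/2}$. Lemma 3 gives $\Lambda_k(f)\ge k^{-1/2}2^j$ for every $j$. □

## 4 BOUNDED SLOPES FOR CURVES AT THE CRITICAL EXPONENT

This section shows that the exponent in Theorem 4 is sharp.

**Theorem 5** (The critical exponent suffices)**.** *Let $k\ge4$ and $\alpha=1/(k-1)$. There is a constant $c_k$ such that every $f\in C^{1,\alpha}([0,1],\mathbb R^k)$ satisfies*
$$\Lambda_k(f)\le c_k\big(\|f'\|_\infty+[f']_\alpha\big).$$

### 4.1 Shellable curves

Lemma 1 suggests building a curve one edge at a time, with each edge in a hyperplane that supports the earlier ones. Call a polygonal curve $g:[0,1]\to\mathbb R^k$ *shellable* if the closed intervals of some partition of $[0,1]$ can be ordered as $E_1,\dots,E_m$ so that $g$ is affine and nonconstant on each $E_j$, and there are affine functions $\ell_j$ with
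$$\ell_j\circ g=0\ \text{ on }E_j,\qquad \ell_j\circ g<0\ \text{ on }(E_1\cup\dots\cup E_{j-1})\setminus E_j.\tag{2}$$
The order need not be from left to right.

**Proposition 6** (Shellable approximants)**.** *Let $k\ge4$, $\alpha=1/(k-1)$, and $\|f'\|_\infty+[f']_\alpha\le1$. Then $f$ is a uniform limit of shellable curves whose Lipschitz constants are at most a constant $c_k$.*

**Proposition 7** (Networks realize shellings)**.** *Let $k\ge4$. Every shellable curve $g$ is a $W^{1,1}$ limit of networks of width $k$, and $\Lambda_k(g)=\operatorname{Lip}g$.*

*Proof of Theorem 5.* Rescale $f$, apply both propositions, and use the lower semicontinuity of $\Lambda_k$. □

*Proof ideas.* For Proposition 6, we repeatedly remove a short arc near a vertex of the convex hull of the remaining curve. The arc is replaced by a chord or by a zigzag whose edges lie in supporting hyperplanes. The order of removal, reversed, is a shelling. For Proposition 7, a network creates the edges in shelling order. It keeps the unfinished arcs outside the convex hull of the finished edges, where they can still be moved freely. The full proofs are in Appendices A and C.

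### 4.2 Some vertex is always cheap to remove

The slope of a zigzag is governed by the normal velocity of the curve divided by the angle between two supporting hyperplanes. We show that this ratio is bounded at some vertex. The value of $\alpha$ enters only here.

Let $f$ be as in Proposition 6. Divide $[0,1]$ into $M$ closed *cells* of length $\tau=1/M$. Interpolate $f$ affinely on the cells, and move the nodes by at most $\tau^2/2$ into general position. This gives an injective polygonal curve $h$, and $h\to f$ uniformly as $\tau\to0$. Its one-sided derivatives are within $2\tau^\alpha$ of $f'$, so
$$|h'|\le3,\qquad |h'(t)-h'(t')|\le5\,(|t-t'|+\tau)^\alpha.\tag{3}$$

**Lemma 8** (A cheap vertex)**.** *Let $X\subset[0,1]$ with $1\le|X|\le2M$. There are $t\in X$ and linearly independent unit vectors $n_1,n_2$ such that both $n_i\cdot h$ attain their maximum over $X$ only at $t$, and*
$$|n_1\cdot h'(t\pm)|\le c\,\sin\angle(n_1,n_2),$$
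*where $c$ depends only on $k$.*

*Proof.* Let $\Omega_t$ be the set of unit vectors $n$ for which $t$ is the only maximizer of $n\cdot h$ on $X$. Let $\omega_t$ be its normalized spherical measure. Since $h$ is injective, $\sum_t\omega_t=1$.

If $t$ has neighbors $t^-<t<t^+$ in $X$, put $\delta_t=t^+-t^-+\tau$. For the least and greatest elements of $X$, put $\delta_t=1$. Then $\sum_t\delta_t\le6$, so some $t$ has $\omega_t\ge\delta_t/6>0$.

Fix $n_1\in\Omega_t$. If $t$ has two neighbors, then $n_1\cdot h'$ takes both signs on $(t^-,t^+)$. In all cases, therefore, (3) gives
$$|n_1\cdot h'(t\pm)|\le5\delta_t^\alpha\le5(6\omega_t)^{1/(k-1)}.$$
The unit vectors $n$ with $\sin\angle(n_1,n)\le\sigma$ have measure $O(\sigma^{k-1})$. Hence some $n_2\in\Omega_t$ has $\sin\angle(n_1,n_2)$ at least a constant times $\omega_t^{1/(k-1)}$. □

## 5 ONE EXTRA NEURON RESTORES DERIVATIVES

This section completes Table 1 and treats embeddings. An *overwrite* is a map $(y,z)\mapsto(y,s(y))$ of $\mathbb R^{k-1}\times\mathbb R$ with $s$ smooth. The next lemma is a variant of Whitney's projection argument.

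**Lemma 9** (Factorization)**.** *For $k\ge2d+2$, every smooth embedding $f:[0,1]^d\to\mathbb R^k$ is the map $x\mapsto(x,0)$ followed by finitely many overwrites and invertible linear maps.*

*Proof.* We treat embeddings whose first $i$ coordinates are $x_1,\dots,x_i$, by downward induction on $i$. For $i=d$, overwrite the other coordinates one at a time.

Let $i<d$ and $V=\{0\}^i\times\mathbb R^{k-i}$. The multiples of secants of $f$ that lie in $V$ form a smooth family with $2d-i+1$ parameters. The tangent vectors in $V$ form one with $2d-i$ parameters. Both numbers are below $\dim V$, so some direction in $V$ is parallel to no secant and no tangent. After a linear change of the last $k-i$ coordinates, this direction is $e_k$.

Then $f=(p,s\circ p)$, where $p$ is a smooth embedding into $\mathbb R^{k-1}$ and $s$ is a smooth extension of $f_k\circ p^{-1}$. So $f$ is an overwrite applied to the embedding $(p,x_{i+1})$. After permuting coordinates, the induction hypothesis applies. □

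**Theorem 10** (Exact width for derivatives)**.** *Let $k\ge2d+2$ and $1\le p\le\infty$. The least width at which networks approximate every $C^1$ map $[0,1]^d\to\mathbb R^k$ in $W^{1,p}$ is $k+1$. Moreover, $\Lambda_{k+1}(f)=\operatorname{Lip}f$ for every Lipschitz $f$.*

*Proof.* Theorem 2 gives the lower bound. For the upper bound, it suffices by Whitney's theorem to approximate a smooth embedding in $W^{1,\infty}$.

On a ball, a smooth function $s$ is a $C^1$ limit of polynomials. Each polynomial is a sum of univariate polynomials of linear forms, and these are $W^{1,\infty}$ limits of their polygonal interpolants. So $s$ is a $W^{1,\infty}$ limit of one-hidden-layer networks $\hat s$. The map $(y,z)\mapsto(y,\hat s(y))$ is computed at width $k+1$: $k-1$ neurons carry $y$, one carries a running sum, and one computes the next term.

Now approximate the factors of Lemma 9 in turn. If $\hat F\to F$ in $W^{1,\infty}$, $U$ is smooth, and $\hat U\to U$ in $W^{1,\infty}$ on a large ball, then
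$$\hat U\circ\hat F=U\circ\hat F+(\hat U-U)\circ\hat F\longrightarrow U\circ F\quad\text{in }W^{1,\infty}.$$
This proves the upper bound. For the last assertion, extend $f$ to $\mathbb R^d$ by nearest-point projection onto the cube and mollify. Neither step increases the Lipschitz constant. □

**Proposition 11** (Embeddings)**.** *Let $k\ge2d+2$. Every smooth embedding $f$ has $\Lambda_k(f)<\infty$. If $d\ge2$, there is a sequence of smooth embeddings $f_\nu$, bounded in every $C^m$ norm, with $\Lambda_k(f_\nu)\to\infty$.*

*Proof.* By Lemma 12 in Appendix B, each overwrite is a uniform limit, on any given ball, of width-$k$ networks with bounded Lipschitz constants. Compose these along the factorization of Lemma 9. For the second assertion, let embeddings converge in $C^\infty$ to the map of Theorem 4(2), and use lower semicontinuity. □

## 6 LIMITATIONS AND CONCLUSION

Our constructions use compactness and give no bound on depth. We do not determine how fast the slopes must grow with the accuracy when $\Lambda_k(f)=\infty$, and we do not characterize the individual targets of finite slope cost. The lower bounds hold for all $d<k$, whereas the upper bounds assume $k\ge2d+2$.

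Within that range, width $k$ keeps a form of rigidity on low-dimensional sets, and it appears in the first derivative. The extra neuron is needed for convergence of derivatives. It is also needed for bounded slopes on every class $C^{m,\alpha}$ and on $C^\infty$, except for curves of smoothness at least $k/(k-1)$.

## AI USE AND REPRODUCIBILITY STATEMENT

This paper was written by an AI system. The main text and Appendices A–C contain all proofs. They have not been checked by a proof assistant.

## A PROOF OF PROPOSITION 6: PEELING A CURVE

Keep $h$, $\tau$, and $c$ from Section 4.2, and put $L=2c+6$. We construct a shellable $L$-Lipschitz curve within $2L\tau$ of $h$. Letting $\tau\to0$ then proves the proposition.

A *state* is a finite, possibly empty, union $T\subset[0,1]$ of nondegenerate closed intervals whose intersection with each cell is connected or empty. It is *reachable* if there is a polygonal curve $g$ such that:

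- $g=h$ on $T$, $\operatorname{Lip}g\le L$, and $\|g-h\|_\infty\le2L\tau$;
- the closure of $[0,1]\setminus T$ is a union of nonoverlapping closed intervals $E_1,\dots,E_m$, on each of which $g$ is affine and nonconstant;
- there are affine $\ell_j$ with $\ell_j\circ g=0$ on $E_j$ and $\ell_j\circ g<0$ on $(T\cup E_1\cup\dots\cup E_{j-1})\setminus E_j$.

The state $[0,1]$ is reachable. We must show that the empty state is reachable.

### A.1 Removing one arc

Let $T$ be reachable and let $J=[a,b]\subset T$ with $0<b-a\le2\tau$. Suppose that $T'=\overline{T\setminus J}$ is a state. Put $u=(h(b)-h(a))/(b-a)$, which is nonzero. We show that each of the following conditions makes $T'$ reachable.

**(Chord)** Some $n$ satisfies $n\cdot u=0$ and $n\cdot h<n\cdot h(a)$ on $T\setminus J$.

**(Zigzag)** We have $b\notin T'$, and there are independent unit vectors $n_1,n_2$ with $|n_1\cdot u|\le c\sin\angle(n_1,n_2)$ such that, for $i=1,2$,
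$$n_i\cdot u>0,\qquad n_i\cdot h<n_i\cdot h(a)\ \text{ on }T\setminus J .$$

The mirror image of (Zigzag), with the parameter reversed, works equally well.

In both cases we change $g$ only on $(a,b)$ and list the new intervals before the old ones. Any $L$-Lipschitz replacement stays within $2L\tau$ of $h$. Each old $E_j$ meets $J$ in at most one endpoint, and each endpoint lies in at most one $E_j$. Hence every old $\ell_j$ is negative on the open chord from $h(a)$ to $h(b)$, and at most one vanishes at each end. Under (Chord), we use this chord as a single new edge, with the function $y\mapsto n\cdot(y-h(a))$.

Under (Zigzag), let $\theta=\angle(n_1,n_2)$ and set
$$w_2=\frac{n_1\cdot u}{\sin^2\theta}\,(n_1-\cos\theta\;n_2),\qquad w_1=u-w_2 .$$
Then $n_i\cdot w_i=0$ and $2|w_i|\le L$. Also $n_1\cdot w_2=n_1\cdot u>0$ and $n_2\cdot w_1=n_2\cdot u>0$.

Divide $J$ into an even number of short equal intervals. On each of them, move with velocity $2w_1$ for half the time and with velocity $2w_2$ for the other half. The two possible orders give corners that are symmetric about a point of the open chord. Any given old $\ell_j$ is therefore negative at one of these corners.

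On the left half of $J$, choose the orders so that the old function vanishing at $h(a)$, if there is one, is negative at all corners. The other old functions are negative on the closed left half of the chord, so they stay negative on that half of the zigzag if the subdivision is fine. Treat the right half in the same way, using $h(b)$. All old inequalities are preserved.

As new intervals, take the maximal intervals of constant velocity, from left to right. Let $E$ be one with velocity $2w_i$. The function $n_i\cdot g$ is constant on $E$, nondecreasing on $J$, and strictly increasing on the preceding new interval, if there is one. Together with the hypothesis on $T\setminus J$, this shows that $y\mapsto n_i\cdot(y-g(\min E))$ has the required signs.

### A.2 The removals exhaust the curve

Suppose the empty state is not reachable. Let $\Phi(T)$ be the length of $T$ plus the number of cells that meet $T$. Choose reachable states $T^1\supset T^2\supset\cdots$ with
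$$\Phi(T^{\nu+1})<\inf\{\Phi(T):T\subset T^\nu\text{ reachable}\}+1/\nu.\tag{4}$$
We find $\kappa>0$ such that, for all large $\nu$, one removal lowers $\Phi(T^\nu)$ by at least $\kappa$. By (4), this contradicts $\Phi\ge0$.

The set $T^\infty=\bigcap_\nu T^\nu$ is nonempty. It meets each cell in a closed interval, in a point, or not at all. Let $X$ consist of the endpoints of these intersections, and take $t,n_1,n_2$ from Lemma 8. Since $h$ is affine on cells, $t$ is the only maximizer of each $n_i\cdot h$ on $T^\infty$.

Let $U$ be the union of the one or two cells containing $t$. By compactness there is $\eta>0$ such that, for large $\nu$,
$$n_i\cdot h\le n_i\cdot h(t)-\eta\quad\text{on }T^\nu\setminus U\qquad(i=1,2).$$
The sets $T^\nu\cap U=[a_\nu,b_\nu]$ are nondegenerate intervals decreasing to some $[a_\infty,b_\infty]\ni t$. If $a_\infty<t$, both $n_i\cdot h$ are strictly increasing on $U\cap[0,t]$. If $a_\infty=t$, then $a_\nu$ is the left endpoint of a component of $T^\nu$ for large $\nu$. The corresponding statements hold on the right.

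For an interval $J$ with $t\in J\subset U$, the vector $u$ is a convex combination of the one-sided derivatives of $h$ at $t$. So $|n_1\cdot u|\le c\sin\angle(n_1,n_2)$. There are three cases.

*Case $a_\infty<t<b_\infty$.* Since $t\in X$, it is a common endpoint of two cells. Fix $a\in(a_\infty,t)$ and $b\in(t,b_\infty)$ with $n_1\cdot h(a)=n_1\cdot h(b)>n_1\cdot h(t)-\eta$. Then (Chord) removes $[a,b]$ from every late $T^\nu$.

*Case $a_\infty<t=b_\infty$, or its mirror image.* Fix $a\in(a_\infty,t)$ with $n_i\cdot h(a)>n_i\cdot h(t)-\eta$ for both $i$. Since $b_\nu\to t$, the interval $[a,b_\nu]$ satisfies (Zigzag) for large $\nu$. Its length is at least $t-a$.

*Case $a_\infty=t=b_\infty$.* For large $\nu$, the interval $J=[a_\nu,b_\nu]$ is a component of $T^\nu$, and both $n_i\cdot h$ exceed $n_i\cdot h(t)-\eta$ on it. If $n_1\cdot u$ and $n_2\cdot u$ have the same strict sign, use (Zigzag) or its mirror image. Otherwise a convex combination of $n_1$ and $n_2$ satisfies (Chord). The number of cells met decreases by at least one.

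In each case the remaining set is a state, and the decrease of $\Phi$ is bounded below independently of $\nu$. □

## B UPDATING ONE COORDINATE WHILE FIXING A CONVEX SET

The clamping step below is that of Hanin & Sellke (2017); see also Anonymous (2026, Appendix G). We need two refinements: a convex set is left fixed, and smooth updates have bounded slopes. Write points of $\mathbb R^k$ as $(y,z)\in\mathbb R^{k-1}\times\mathbb R$.

**Lemma 12** (Relative graph update)**.** *Let $R\subset\mathbb R^k$ be compact and let $s\in C(\mathbb R^{k-1})$. Let $C\subset\mathbb R^k$ be compact and convex, possibly empty, with projection $K\subset\mathbb R^{k-1}$. Suppose that $z=s(y)$ whenever $(y,z)\in R$ and $y\in K$. For every $\varepsilon>0$ there is a composition $Q$ of clips in directions $\pm e_k$ that fixes $C$ pointwise and satisfies*
$$|Q(y,z)-(y,s(y))|<\varepsilon\quad\text{on }R.$$
*If $C=\emptyset$ and $s$ is smooth, then $\operatorname{Lip}Q$ can be bounded independently of $\varepsilon$.*

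*Proof.* Let $Y$ be the projection of $R$. Call a compact set $Z\subset Y$ *settled* if some composition $Q$ of such clips, fixing $C$, has error below $\varepsilon$ at all points of $R$ above $Z$. For each $Q$, the points of $Y$ above which this fails form a compact set. So the intersection of a chain of unsettled sets is unsettled. If $Y$ were unsettled, Zorn's lemma would give a minimal unsettled set $Z$.

The identity settles compact subsets of $Y\cap K$, so $Z\not\subset K$. If $K\ne\emptyset$, let $o$ be the center of a closed ball containing $K$ but not $Z$. Otherwise let $o=0$. Let $y_0\in Z$ be farthest from $o$. Then $y_0\notin K$, and
$$\lambda(y):=(y_0-o)\cdot(y_0-y)\ge\tfrac12|y-y_0|^2\quad\text{on }Z\cup K .$$
Put $a=s(y_0)$. For large $\mu$, we have $|s-a|\le\mu\lambda+\varepsilon/2$ on $Z$ and $|z-a|\le\mu\lambda(y)$ on $C$. The update
$$z\longmapsto\max\{a-\mu\lambda(y),\ \min\{a+\mu\lambda(y),\,z\}\}\tag{5}$$
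consists of two clips and fixes $C$. Above $Z$, it clamps $z$ to an interval at distance at most $\varepsilon/2$ from $s(y)$, so an error below $\varepsilon$ stays below $\varepsilon$. On a relatively open neighborhood $B$ of $y_0$ in $Z$, we have $|s-a|+\mu\lambda<\varepsilon$. Above $B$, the error after (5) is therefore below $\varepsilon$ whatever the value of $z$.

By minimality, $Z\setminus B$ is settled. Appending (5) settles $Z$, a contradiction.

For the last assertion, replace $a$ by the first-order Taylor polynomial of $s$ at $y_0$, and let $\mu$ bound $\|D^2s\|$ on $\operatorname{conv}Y$. Then $|s-a|\le\mu\lambda$ on $Z$. The gradients of $a\pm\mu\lambda$ are bounded by a number $b$ that depends only on $s$ and $Y$. Repeat the argument, allowing only maxima and minima of $z$ with $b$-Lipschitz affine functions of $y$. The last coordinate of every resulting $Q$ is $\max\{1,b\}$-Lipschitz. □

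## C PROOF OF PROPOSITION 7: BUILDING A SHELLABLE CURVE

Let $k\ge4$. Let $\mathcal N$ be the class of curves $t\mapsto Q(p+\phi(t)w)$ on $[0,1]$, where $w\ne0$, $\phi$ is polygonal and strictly increasing, and $Q$ is a finite composition of clips. These are width-$k$ networks, since $\phi$ is computed at width three by carrying $t$ and a running sum. The class is closed under clips, under reversal of the parameter, and under precomposition with strictly increasing polygonal maps $[0,1]\to[0,1]$.

We use two facts.

- A direction $v$ is *good* for a curve if projection along $v$ gives an injective curve. For an injective polygonal curve, good directions are dense, because its secants lie in finitely many subspaces of dimension at most three (Anonymous, 2026, Lemma 7). Clips in a good direction preserve injectivity.
- Composition with a clip is continuous in $W^{1,1}$ on any interval, jointly in the curve and the direction. This follows from dominated convergence, since $(\operatorname{ReLU}u)'=\mathbf 1_{u>0}u'$ and $u'=0$ almost everywhere on $\{u=0\}$.

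By induction on the number of clips, the injective members of $\mathcal N$ are $W^{1,1}$-dense in $\mathcal N$.

### C.1 Moving arcs outside a convex set

**Lemma 13** (Rerouting)**.** *Let $N\in\mathcal N$ be injective, let $C$ be nonempty, compact, and convex, and let $A\subset[0,1]$ be a finite union of closed intervals. Let $G$ be a continuous curve with $G=N$ off $A$, and suppose that $N(A)\cup G(A)$ misses $C$. Then $G$ is a uniform limit of curves $Q\circ N$, where $Q$ is a composition of clips fixing $C$ pointwise.*

*Proof.* Let $\mathcal F$ be the uniform closure of the injective curves $Q\circ N$ of this kind. For $v\neq0$ and $\psi\in C([0,1])$, we claim that
$$F\in\mathcal F,\quad F(\operatorname{supp}\psi)\cap(C+\mathbb Rv)=\emptyset\quad\Longrightarrow\quad F+\psi v\in\mathcal F.\tag{6}$$
The disjointness persists under small changes of $F$ and $v$. So we may assume that $F=Q\circ N$ and that $v$ is good for $F$. In coordinates with $v=e_k$, the last coordinate of $F+\psi v$ is a continuous function $s$ of the other coordinates. Extend $s$ by Tietze's theorem and apply Lemma 12 to the image of $F$. This proves (6).

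The complement of $C$ is homotopy equivalent to $S^{k-1}$, hence simply connected. So there is a homotopy $G_\sigma$ from $N$ to $G$, stationary off $A$, that keeps $A$ in a compact set $R$ disjoint from $C$.

For $p\in R$, the nonzero vectors $v$ with $p\notin C+\mathbb Rv$ form a nonempty open set. Thus $p$ has a neighborhood that misses $C+\mathbb Rv_i$ for all members $v_i$ of some basis. Cover $R$ by finitely many such neighborhoods. Choose $\rho>0$ so that every ball of radius $\rho$ centered in $R$ lies in one of them.

Take a finite partition of unity $(\chi_l)$ on $[0,1]$ such that every $G_\sigma$ oscillates by less than $\rho/2$ on each support. Write
$$G_{\sigma'}-G_\sigma=\sum_l\chi_l\,(G_{\sigma'}-G_\sigma).$$
Expand each nonzero summand in the basis assigned to the $\rho$-ball about a point of $G_\sigma(A\cap\operatorname{supp}\chi_l)$. Only finitely many bases occur. Hence all partial sums of the resulting expansion have norm below $\rho/2$ once $|\sigma'-\sigma|$ is below a fixed threshold. Then (6) applies term by term, and $G_\sigma\in\mathcal F$ implies $G_{\sigma'}\in\mathcal F$. Finitely many steps give $G\in\mathcal F$. □

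Let $T$ be a nonempty finite union of closed intervals. Say that a continuous curve $G$ is *attained on $T$* if some $N_\nu\in\mathcal N$ converge to $G$ uniformly on $[0,1]$ and in $W^{1,1}(S)$, where $S$ is a closed neighborhood of $T$. Neighborhoods are relative to $[0,1]$ and are taken to be finite unions of intervals. We may always take the $N_\nu$ injective.

**Corollary 14.** *Let $G$ be attained on $T$, and let the continuous curve $\tilde G$ agree with $G$ near $T$. If both curves map $[0,1]\setminus T$ outside $\operatorname{conv}G(T)$, then $\tilde G$ is attained on $T$.*

*Proof.* Let $A$ be the complement of an open neighborhood of $T$ on which $G=\tilde G$. Shrink $S$ until $\operatorname{conv}G(S)$ misses $G(A)\cup\tilde G(A)$. For large $\nu$, apply Lemma 13 to $N_\nu$, the convex set $\operatorname{conv}N_\nu(S)$, and the target $N_\nu+\tilde G-G$. The new networks equal $N_\nu$ on $S$. □

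### C.2 Adding one edge

Let $g$ have the shelling (2). Put $T_j=E_1\cup\dots\cup E_j$ and $C_j=\operatorname{conv}g(T_j)$. A *foot* of $T_j$ is a boundary point of $T_j$ in $(0,1)$. Its *stub* is the affine continuation of $g|_{T_j}$ beyond it. A *stage-$j$ curve* is a continuous curve that equals $g$ on $T_j$, is affine near each foot, and maps $[0,1]\setminus T_j$ outside $C_j$.

Each foot lies in some $E_i$ with $i>j$. By (2), $\ell_i\le0$ on $C_j$ and $\ell_i>0$ on the stub. So stubs avoid $C_j$, and stage-$j$ curves exist. Any two of them agree near $T_j$. By Corollary 14, if one is attained on $T_j$, then all are.

We prove by induction that they are attained. For $j=1$, the affine extension of $g|_{E_1}$ is a stage-$1$ curve in $\mathcal N$. For the step from $j$ to $j+1$, write
$$E=E_{j+1}=[a,b],\quad \ell=\ell_{j+1},\quad H=\{\ell\le0\},\quad C=C_{j+1},\quad w=g(b)-g(a).$$
Then $C\subset H$ and $C\cap\partial H=g(E)$.

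We first note that $D\setminus C$ is path-connected for every closed convex $D\supset C$ with $C\cap\partial D=g(E)$. Indeed, pick $o\in C\setminus g(E)$, which is interior to $D$. Since $k\ge4$, two points of $D\setminus C$ can be joined outside $C$ by a path that, apart from its endpoints, avoids the two-dimensional plane through $o$ and $g(E)$. Radial retraction onto $D$ toward $o$ turns this into a path in $D\setminus C$.

Feet of $T_j$ outside $E$ are also feet of $T_{j+1}$, and their images are interior to $D$. So their stubs begin in $D\setminus C$. These observations justify the choices of stage curves below.

**Case 1: exactly one endpoint of $E$ lies in $T_j$.** By symmetry, let it be $a$. Let $u$ be the direction of its stub, normalized by $\nabla\ell\cdot u=1$. Choose $z$ parallel to $\partial H$ and linearly independent of $w$. Take a stage-$j$ curve $G$ that, starting at $a$, follows the polygon
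$$g(a),\quad g(a)+u,\quad g(a)+u+z,\quad g(a)+z,$$
and that maps the rest of $[0,1]\setminus T_j$ into $H\setminus C$. It is attained on $T_j$ with some neighborhood $S$.

Let $P$ be the clip onto $H$ in direction $u-\lambda w$. It fixes the rest of $G$ and sends this polygon to
$$g(a),\quad g(a)+\lambda w,\quad g(a)+\lambda w+z,\quad g(a)+z .$$
For large $\lambda$, the curve $P\circ G$ traces $g(E)$ affinely on an interval $[a,b']$ interior to $S$, and continues affinely past $b'$. Outside $T_j\cup[a,b']$ it avoids $C$.

Precompose with a strictly increasing polygonal map that is the identity on $T_j$ and near the other feet, sends $E$ affinely onto $[a,b']$, and is affine near $b$. If $b=1$, this discards the part after $b'$. The result is a stage-$(j+1)$ curve. Applying the same two operations to the approximants of $G$ shows that it is attained on $T_{j+1}$.

**Case 2: both endpoints of $E$ lie in $T_j$.** The point $g(b)$ is a vertex of the polytope $C$. Choose affine coordinates in which $g(b)=0$ and $C\setminus\{0\}$ lies in the open positive orthant. All coordinates of $w=-g(a)$ are then negative. Let $u,u'$ be the stub directions at $a,b$, with $\nabla\ell\cdot u=\nabla\ell\cdot u'=1$.

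Put $D=H\cap[0,\infty)^k$. Take a stage-$j$ curve $G$ that follows the polygon $g(a),\,g(a)+u,\,u',\,0$ on $E$, and that maps the rest of $[0,1]\setminus T_j$ into $D\setminus C$. Let $N_\nu$ be its approximants and $S$ the associated neighborhood. The clip $P$ onto $H$ in direction $u-\lambda w$ sends the polygon to
$$g(a),\quad(\lambda-1)w,\quad\lambda w+u'-u,\quad0 .$$
For large $\lambda$, the curve $P\circ G$ traces $g(E)$ affinely on an interval $[a,b']$ interior to $S$, and all its coordinates are negative on $(b',b)$.

Now apply the coordinatewise ReLU, which is a composition of $k$ clips. The resulting curve equals $G$ off $(a,b)$, traces $g(E)$ on $[a,b']$, and vanishes on $[b',b]$. The networks $\operatorname{ReLU}\circ P\circ N_\nu$ converge to it uniformly and in $W^{1,1}(S)$. For large $\nu$ they vanish on the compact set $\overline{E\setminus S}\subset(b',b)$, so they converge in $W^{1,1}(S\cup E)$.

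Reparametrize $E$ so that the constant part becomes arbitrarily short. The limit curves then tend to $g$ in $W^{1,1}(E)$ and are unchanged elsewhere. A diagonal sequence attains a stage-$(j+1)$ curve.

**Case 3: $E$ is disjoint from $T_j$.** Here $\ell<0$ on $C_j$. We obtain the new edge by stretching a small affine piece of an approximant.

Let $\bar g$ be the affine extension of $g|_E$ to $\mathbb R$, and fix a stage-$(j+1)$ curve $\tilde G$. Choose $J=[a-\delta,b+\delta]$, disjoint from $T_j$, such that $\tilde G=\bar g$ on $J\cap[0,1]$. Take a stage-$j$ curve $G$ that maps $[0,1]\setminus T_j$ outside $C$ and that, on some interval $E_0\subset E$, moves affinely from $\{\ell<0\}$ to $\{\ell>0\}$ through $\bar g(a-\delta)$. Let $N_\nu$ be injective approximants of $G$, with neighborhood $S$.

For large $\nu$, let $s_\nu$ be the last zero of $\ell\circ N_\nu$ in $E_0$. Then $N_\nu(s_\nu)\to\bar g(a-\delta)$. Choose $s_\nu'>s_\nu$ interior to $E_0$ such that $N_\nu$ is affine on $[s_\nu,s_\nu']$. Since $\ell(N_\nu(s'_\nu))>0$ and good directions are dense, there is a clip $P_\nu$ onto $H$, in a good direction for $N_\nu$, with
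$$P_\nu(N_\nu(s_\nu'))\to\bar g(b+\delta).$$

Choose an open neighborhood $V$ of $T_j$ such that $\overline V\cap J=\emptyset$, and such that $G=\tilde G$ and $\ell\circ G<0$ on $\overline V$. Let $\phi_\nu:[0,1]\to[0,1]$ be strictly increasing and polygonal, equal to the identity on $V$, and equal on $J\cap[0,1]$ to the increasing affine map from $J$ onto $[s_\nu,s_\nu']$. Put
$$M_\nu=P_\nu\circ N_\nu\circ\phi_\nu,\qquad A=[0,1]\setminus(V\cup\operatorname{int}J).$$
The curves $M_\nu\in\mathcal N$ are injective and converge uniformly to $\tilde G$ off $A$.

Choose a closed neighborhood $S'\subset(S\cap V)\cup\operatorname{int}J$ of $T_{j+1}$, with $S'\cap J$ an interval. Take it so small that $\operatorname{conv}\tilde G(S')$ misses the compact set $G([0,1]\setminus V)\cup\tilde G(A)$. Then $M_\nu\to\tilde G$ in $W^{1,1}(S')$.

Put $C'_\nu=\operatorname{conv}M_\nu(S')$. For large $\nu$, no point $M_\nu(t)$ with $t\in A$ lies in $C'_\nu$:

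- If $M_\nu(t)\notin\partial H$, then $M_\nu(t)=N_\nu(\phi_\nu(t))$ with $\phi_\nu(t)\notin V$. This point is uniformly close to $G([0,1]\setminus V)$, and so lies outside $C'_\nu$.
- If $M_\nu(t)\in\partial H$, use $C'_\nu\cap\partial H=M_\nu(S'\cap J)$ and the injectivity of $M_\nu$.

Choose continuous curves $\tilde G_\nu$ that equal $M_\nu$ off $A$ and converge uniformly to $\tilde G$. For large $\nu$, the set $\tilde G_\nu(A)$ also misses $C'_\nu$. Lemma 13 gives members of $\mathcal N$ that equal $M_\nu$ on $S'$ and lie within $1/\nu$ of $\tilde G_\nu$. So $\tilde G$ is attained on $T_{j+1}$, which completes the induction.

### C.3 From length to slope

At the last stage $T_m=[0,1]$, so there are $N_\nu\in\mathcal N$ with $N_\nu\to g$ in $W^{1,1}([0,1])$. Let $L=\operatorname{Lip}g>0$, and put
$$L_\nu=\int_0^1\max\{L,|N_\nu'|\},\qquad \sigma_\nu(t)=\frac1{L_\nu}\int_0^t\max\{L,|N_\nu'|\}.$$
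Then $L_\nu\to L$, and the $\sigma_\nu$ are polygonal homeomorphisms of $[0,1]$ converging uniformly to the identity. The networks $N_\nu\circ\sigma_\nu^{-1}\in\mathcal N$ are $L_\nu$-Lipschitz and converge uniformly to $g$. Hence $\Lambda_k(g)=L$. □
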